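# Exact Product Reductions for Soft Margin AUC Maximization Are Nearly Entropic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual of soft margin AUC maximization is a minimization over a symmetric convex set of distributions on the $pn$ pairs of $p$ positive and $n$ negative instances. Suehiro, Hatano and Takimoto reduce it to $p+n$ variables by keeping only the product distributions. We ask for which soft margins this reduction loses nothing, and show that the answer is essentially unique, even at one fixed sample size. If the reduction is exact, then the dual set acts on all ranking functions like a relative entropy ball, whose radius is determined up to $O(\ln^2(p+n)/\min(p,n))$. For $p=n$ this bound is optimal apart from the logarithmic factor. No separability, smoothness or additivity is assumed. The proof shows that mixing and decorrelation alone can turn a product distribution into nearly any other one of slightly larger entropy. It also gives a characterization of entropy in which additivity is required only for uniform factors.

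## 1 Introduction

In bipartite ranking, one looks for a function that scores positive instances above negative ones. A large margin on most positive–negative pairs of the sample guarantees a high AUC [10], and this leads to soft margin optimization over pairs. Its dual problem asks for a distribution over the $pn$ pairs under which every base ranking function has a small edge. For the 1-norm soft margin, the admissible distributions are those with $d_{ij}\le 1/\nu$. Other soft margins have other sets of admissible distributions.

To avoid the quadratic number of variables, Suehiro, Hatano and Takimoto [13] restrict the dual to distributions of the form $d_{ij}=d_i^+d_j^-$ (see also [14]). We call this the *product reduction*. It is exact for the hard margin. For the 1-norm soft margin it gives a non-convex problem and a weaker guarantee. It is natural to keep the reduction and change the soft margin instead. *For which soft margins is the product reduction exact?*

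One family is easy to find. If the admissible distributions are those within relative entropy $r$ of the uniform one, then the reduction is exact because entropy is subadditive. In this paper we show that there is almost no other choice.

First, we fix $p$ and $n$ and take any symmetric convex dual set for which the reduction is exact. We prove that, up to an additive $(p+n)^{-2}$, its optimal value always lies between the entropic values with radii $r$ and $r-\delta$. Here $r$ depends only on the dual set, and $\delta=O(\ln^2(p+n)/\min(p,n))$ (Theorem 3).

Second, we show that an error term is necessary. For $p=n$, there is a soft margin with an exact reduction that differs from every entropic one by $\Omega(1/n)$ (Theorem 8).

Third, the error disappears for soft margins that are defined consistently for all sample sizes (Corollary 9). The main argument does not use convexity of the dual set, and so it also characterizes relative entropy up to a monotone transformation (Theorem 10).

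Several lines of work are related to ours. The factorization of exponential weights over pairs is the basis of the efficient version of RankBoost [4], and the entropic soft margin is, up to sign, the entropic value-at-risk of Ahmadi-Javid [2]. So the exactness of the entropic family should be regarded as known. Our contribution is the converse.

Entropy has many axiomatic characterizations. Those of Shore and Johnson [11] and Csiszár [3] use a subset independence or locality axiom, which leads to a sum over coordinates. Aczél, Forte and Ng [1] combine subadditivity with additivity over all independent factors. The later characterizations of Müller and Pastena [9] and of Li, Chen and Asoodeh [6] also assume additivity. A general dual set has neither property.

The results closest to our main step are those of [9] and Müller [8]. They show that entropy, together with support size, governs the transitions under doubly stochastic maps when auxiliary *catalyst* distributions may be borrowed and correlated. In our problem nothing can be borrowed. The $p\times n$ table is fixed, and a catalyst must be built inside it and paid for in entropy. Restoring a catalyst by a closed loop of partial swaps is an idea found in Henao and Uzdin [5], and chains of three-level loops appear in the thermal machines of Silva et al. [12]. We use such loops to carry out binary arithmetic, so that logarithmically many instances suffice.

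## 2 Preliminaries

The sample consists of distinct instances in two *classes*, $S^+=\{x_1^+,\dots,x_p^+\}$ and $S^-=\{x_1^-,\dots,x_n^-\}$, where $p,n\ge2$. We put
$$m=p+n,\qquad q=\min(p,n),\qquad L=\ln m .$$
Let $\mathcal P_s$ be the probability simplex in $\mathbb R^s$ and let $u_s$ be its uniform element. For $d\in\mathcal P_s$, let $D(d)=\sum_i d_i\ln(sd_i)$ be the relative entropy of $d$ with respect to $u_s$.

A *state* is a pair $w=(w^+,w^-)\in\mathcal P_p\times\mathcal P_n$. We view it as a vector with one weight $w_x$ for each instance $x$, and call it *positive* if all weights are positive. We put
$$D(w)=D(w^+)+D(w^-)=D(w^+\otimes w^-)\le 2L .$$
For $d\in\mathcal P_{pn}$, let $\operatorname{mar}(d)$ be the state formed by the two marginals of $d$.

We use the following standard facts. The function $D$ is convex, and $D(\operatorname{mar}d)\le D(d)$. By Pinsker's inequality, two states at relative entropy $\rho$ are within $\ell_1$ distance $2\sqrt\rho$. A distribution $d$ majorizes $d'$ if and only if $d'=Td$ for a doubly stochastic matrix $T$, and such a matrix is a convex combination of permutations [7]. In that case $D(d')\le D(d)$.

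### 2.1 Soft margins over pairs and the product reduction

A *dual set* is a nonempty closed convex set $Q\subseteq\mathcal P_s$ that is invariant under all permutations of the coordinates. It defines the *soft margin*
$$\mu_Q(z)=\min_{d\in Q}d\cdot z$$
of a vector $z$ of margins. Every symmetric, monotone, concave and positively homogeneous function that commutes with adding constants has this form. The set $Q=\mathcal P_s$ gives the hard margin, and $Q=\{d:d_i\le1/\nu\}$ gives the 1-norm soft margin.

Now let $s=pn$, and let $\mathcal H$ be a finite set of ranking functions with values in $[-1,1]$. A convex combination $f$ of them has margins $z_{ij}(f)=(f(x_i^+)-f(x_j^-))/2$. By the minimax theorem, the best soft margin is
$$\gamma_Q(\mathcal H)=\max_f\mu_Q(z(f))=\min_{d\in Q}\ \max_{h\in\mathcal H}\ \operatorname{edge}(\operatorname{mar}d,h),\tag{1}$$
where
$$\operatorname{edge}(w,h)=\frac12\sum_iw_i^+h(x_i^+)-\frac12\sum_jw_j^-h(x_j^-).$$
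The product reduction takes the minimum in (1) over the product distributions in $Q$ only. We call $Q$ *exact* if this leaves the value unchanged for every $\mathcal H$.

The *entropic* dual set of radius $r\in[0,\infty]$ is $B_r=\{d:D(d)\le r\}$. We write $\gamma_r$ for $\gamma_{B_r}$, and read a negative radius as $0$.

## 3 Exact product reductions

In this section we restate exactness as a closure property and give the main results.

**Proposition 1** *A dual set $Q$ is exact if and only if, for every $d\in Q$, it contains the product of the marginals of $d$.*

*Proof.* The condition is sufficient because edges depend only on the marginals. Conversely, let $Q$ be exact, let $d\in Q$, and let $w=\operatorname{mar}d$. For each instance $x$, define $h_x(x')=I(x'=x)-w_x$ on the class of $x$, and $h_x=0$ on the other class. For $\mathcal H=\{\pm h_x\}_x$ we have
$$\max_{h\in\mathcal H}\operatorname{edge}(w',h)=\|w'-w\|_\infty/2 .$$
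So $\gamma_Q(\mathcal H)=0$, and the only product distribution with this value is $w^+\otimes w^-$. □

In particular $B_r$ is exact, and
$$\gamma_r(\mathcal H)=\min_{w:\,D(w)\le r}\ \max_{h\in\mathcal H}\ \operatorname{edge}(w,h)\tag{2}$$
is a convex program over $p+n$ weights. For $r=\ln(1/\varepsilon)$, the set $B_r$ contains the uniform distribution on any $\varepsilon pn$ or more pairs. Hence an optimal $f$ has margin below $\gamma_r(\mathcal H)$ on fewer than $\varepsilon pn$ pairs.

The 1-norm soft margin is not exact for any $1<\nu<pn$. To see this, put $d_{11}=1/\nu$.

- If $\nu\ge p+n-1$, put $1/\nu$ on the whole first row and first column, and spread the remainder evenly over the other pairs. The product of the marginals has first entry $pn/\nu^2>1/\nu$.
- Otherwise, spread the remainder evenly over the rest of the first row and column. If these two parts get masses $a$ and $b$, the product has first entry $1/\nu+ab>1/\nu$.

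Thus the identity between the two optimal values stated in Section 4.1 of [13] is in general only an inequality. The margin guarantee proved there uses only the inequality.

Call a nonempty closed set $M$ of states *stable* if
$$\operatorname{mar}\big(T(w^+\otimes w^-)\big)\in M$$
for every $w\in M$ and every doubly stochastic $pn\times pn$ matrix $T$. A stable set need not be convex. The next theorem is proved in Section 4.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\delta=CL^2/q$, let $M$ be stable, and let $r=\max_{w\in M}D(w)$. Then every state $w^*$ with $D(w^*)\le r-\delta$ is within $\ell_1$ distance $m^{-2}$ of $M$.*

**Theorem 3** *Let $Q\subseteq\mathcal P_{pn}$ be an exact dual set, and let $\delta=CL^2/q$. There is an $r\ge0$ such that, for every $\mathcal H$,*
$$\gamma_r(\mathcal H)\ \le\ \gamma_Q(\mathcal H)\ \le\ \gamma_{r-\delta}(\mathcal H)+m^{-2}.\tag{3}$$
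*In particular, $0\le\gamma_Q(\mathcal H)-\gamma_r(\mathcal H)\le\delta/\sqrt{\max(r,\delta)}+m^{-2}$.*

*Proof.* Since $Q$ is symmetric and convex, it is closed under doubly stochastic maps. By Proposition 1, the set $M=\operatorname{mar}(Q)$ is therefore stable. Let $r=\max_M D$. The first inequality follows from (1) and (2). The second follows from Theorem 2, because edges are $\frac12$-Lipschitz in the $\ell_1$ norm. If $r<\delta$, it follows instead from the fact that $Q$ contains the uniform distribution.

For the last claim, let $D(w)\le r$ and move $w$ a fraction $\delta/\max(r,\delta)$ of the way to the uniform state. The result has $D\le\max(r-\delta,0)$. By Pinsker's inequality, each edge changes by at most $\sqrt r$ times that fraction. □

Applying (3) to $\mathcal H=\{f\}$ compares the two soft margins of each single function $f$. So a solution of the entropic problem also solves the problem for $Q$, up to the stated error.

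## 4 Stable sets

We now prove Theorem 2. Starting from a maximizer of $D$, we first make $O(L)$ instances almost weightless. These instances then serve as a mechanism that moves the other weights along a curve on which $D$ is nearly constant.

Throughout this section, $M$ is stable and $r=\max_MD$. Taking $T=T^+\otimes T^-$ shows that $M$ is closed under doubly stochastic maps applied within each class.

### 4.1 Feasible directions

For instances $x,y$ of the same class, the *transfer* $x\to y$ is the vector $e_y-e_x$. We allow $x=y$, which gives the zero transfer. For a vector $v$ that sums to zero on each class, its *height* at $w$ is
$$\operatorname{ht}(v)=-\sum_xv_x\ln w_x .$$
This is the rate at which $D$ decreases in direction $v$. In particular, $\operatorname{ht}(x\to y)=\ln(w_x/w_y)$.

For a positive state $w$, let $\mathcal C(w)$ be the convex cone generated by the vectors $\sigma^++\sigma^-$ of strictly positive height, where $\sigma^+$ is a transfer in $S^+$ and $\sigma^-$ is a transfer in $S^-$.

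**Lemma 4** *Let $w\in M$ be positive.*

*(a) If $v\in\mathcal C(w)$, then $w+tv\in M$ for all sufficiently small $t\ge0$.*

*(b) If every point $w'$ of the segment $[w,w+v]$ is a positive state with $v\in\mathcal C(w')$, then $w+v\in M$.*

*Proof.* A generator $v_l=(x\to x')+(y\to y')$ has $\kappa_l=w_xw_y-w_{x'}w_{y'}>0$. The transposition $\Pi_l$ of the pairs $(x,y)$ and $(x',y')$ changes the marginals of $w^+\otimes w^-$ by $\kappa_lv_l$. For $v=\sum_lc_lv_l$ with $c_l\ge0$, the matrix
$$T=I+t\sum_l(c_l/\kappa_l)(\Pi_l-I)$$
is doubly stochastic for small $t$, and it changes the marginals by $tv$. This proves (a).

Since $M$ is closed, there is a largest $t\in[0,1]$ with $w+tv\in M$. By (a) it equals $1$, which proves (b). □

### 4.2 Emptying a few instances

**Lemma 5** *Fix a constant $c_1\ge2$ and let $k=\lceil c_1L\rceil$. There is a constant $C_1$, depending only on $c_1$, such that the following holds with $\delta_1=C_1L^2/q$. If $r\ge2\delta_1$, then $q\ge30k$, and $M$ contains a positive state $w$ with $D(w)\ge r-\delta_1$ in which each class has $k$ instances of weight at most $\exp(-2^k)$.*

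*Proof.* Let $K=3k$ and $\eta=2K/q$. From $2\delta_1\le r\le2L$ we get $q\ge C_1L$, so $q\ge10K$ when $C_1$ is large. For an instance $x$ in a class of size $s$, define its *depth* by $t_x=-\ln((s-K)w_x)$. Then $\operatorname{ht}(x\to y)=t_y-t_x$.

*A potential.* Take a maximizer of $D$ on $M$ and mix it with the uniform state in proportion $1-1/m$ to $1/m$. This gives $w^{\rm in}\in M$ with all weights at least $m^{-2}$ and with $D(w^{\rm in})\ge r-O(L/m)$.

In each class, call the $K$ lightest instances of $w^{\rm in}$ *marks*, and index them by $j=0,\dots,K-1$. Call the other instances the *bulk*. The marks have nonnegative depth in $w^{\rm in}$. A mark $x$ of index $j$ is given the target depth
$$\bar t_j=(2^j+2)\eta ,$$
and $\omega_x$ denotes the corresponding weight.

Let $M'$ be the set of $w\in M$ in which all bulk weights are at least $m^{-2}$ and each mark has weight between $w_x^{\rm in}$ and $\omega_x$. This is a compact set of positive states containing $w^{\rm in}$. Put $\psi(a)=a\ln(em/a)$, and let $w$ maximize
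$$\Phi(w)=D(w)-100\sum_{\text{marks }x}|\psi(w_x)-\psi(\omega_x)|$$
over $M'$. The weights and targets of the marks are at most $1/(q-K)$. Therefore
$$D(w)\ge\Phi(w)\ge\Phi(w^{\rm in})\ge r-O(KL/q).$$
For large $C_1$ this gives $D(w)\ge r-\delta_1\ge\delta_1>14\eta$.

We show that every mark is on target in $w$. This proves the lemma, since the marks of index $j\ge2k$ then have depth at least $2^{2k}\eta\ge2^k$. Here we used $2^k\ge m$.

*The bulk.* In each class fix a heaviest and a lightest bulk instance, choosing the same instance if all bulk weights are equal. All marks have depth at least $0$. Hence the heaviest bulk instance has depth at most $\ln\frac{s-K}{s-2K}\le\eta$, and in particular its weight exceeds $m^{-2}$. The lightest has depth at least $0$.

Let $\varphi^+$ and $\varphi^-$ be the transfers from the heaviest to the lightest bulk instance in the two classes. Both lie in $\mathcal C(w)$. Put $\varphi=\varphi^++\varphi^-$, and let $A\le2L$ be the larger of the two heights. By symmetry we may assume $A=\operatorname{ht}(\varphi^+)$.

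All depths are at least $-A$, and $\ln\frac s{s-K}\le\eta$. So $D(w)\le2(A+\eta)$, which gives $A>6\eta=\bar t_2$. Also $\bar t_{K-1}>2L$. Hence there is an index $i$ with $1\le i\le K-3$ and
$$\bar t_{i+1}<A\le\bar t_{i+2}\le5\cdot2^i\eta .$$

*No mark is deeper than its target.* Suppose a mark $x$ were. The transfer to $x$ from the heaviest bulk instance of its class has height in $(0,\,t_x+2L]$. By Lemma 4(a), a short step along it stays in $M'$. Since $\psi'(w_x)\ge L+t_x$, this step increases $\Phi$, a contradiction.

*Prices.* Let $\ell_x$ be the transfer from $x$ to the lightest bulk instance of its class. Say that $x$ *has price* $P\ge0$ if $\ell_x+P\varphi\in\mathcal C(w)$. It then also has every larger price. The lightest bulk instances have price $0$. We use two rules.

(R1) *If a mark $x$ has a price $P$ with $PA\le4L+30t_x$, then $x$ is on target.*

Otherwise $w_x>\omega_x$. The vector $\ell_x+P\varphi$ has height at most $2L+2PA\le10L+60t_x$. It changes no other mark, and the only bulk weights that it lowers are those of the heaviest instances. So a short step along it stays in $M'$ and increases $\Phi$.

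(R2) *Let $x,y$ be in one class and $z$ in the other, with $t_x-t_y<t_z-\eta$. If $y$ and $z$ have prices $P_y$ and $P_z$, then $x$ has price $P_y+P_z+1$.*

Indeed, let $z_0$ be the heaviest bulk instance in the class of $z$. Then $(x\to y)+(z_0\to z)$ has positive height. Adding $\ell_y+P_y\varphi$ and $\ell_z+P_z\varphi$ to it gives $\ell_x+(P_y+P_z)\varphi$ plus one of $\varphi^\pm$. It remains to add the other one.

*Induction.* We prove for $j=i,\dots,K-1$ that every mark of depth at most $\bar t_j$ has price $P_j=3\cdot2^{j-i}-1$ and is on target. This covers all marks of index at most $j$, since no mark is deeper than its target.

A mark $x\in S^-$ of depth at most $\bar t_{i+1}$ has $\operatorname{ht}(\ell_x+\varphi^+)\ge A-t_x>0$. So it has price $1$, and it is on target by (R1). A mark $x\in S^+$ of depth at most $\bar t_i$ has price $2$, by (R2) with $y$ the lightest bulk instance and $z$ the mark of index $i+1$ in $S^-$. It is also on target by (R1). This settles $j=i$.

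For the inductive step, let $\bar t_j<t_x\le\bar t_{j+1}$, and let $y,z$ be the two marks of index $j$. Then $t_x-t_y\le2^j\eta<t_z-\eta$. By (R2), $x$ has price $2P_j+1=P_{j+1}$. Finally $P_{j+1}A\le30\cdot2^j\eta\le30t_x$, so (R1) applies. □

### 4.3 Combining two transfers in any ratio

A generator of $\mathcal C(w)$ moves equal masses along its two transfers. The next lemma removes this restriction with the help of logarithmically many further instances.

**Lemma 6** *Let $G\ge2$, let $\sigma,\sigma'$ be transfers, let $a,b\in[0,G]$ be integers, and let $g,g'\in[-G,G]$ satisfy $ag+bg'>0$. Suppose that each class has a set of at least $c_2\ln G$ spare instances, not involved in $\sigma$ or $\sigma'$, where $c_2$ is a suitable absolute constant. Then there are numbers $\theta_x\in[-4G^2,0]$, one for each spare instance, such that $a\sigma+b\sigma'\in\mathcal C(w)$ for every positive state $w$ that satisfies*

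- *$\operatorname{ht}(\sigma)\ge g$ and $\operatorname{ht}(\sigma')\ge g'$, and*
- *for some $\beta>0$, $w_x=\beta e^{\theta_x}$ for all spare $x$.*

*Proof.* A *rating* of a transfer is a lower bound on its height that holds at all the states in question. Thus $\sigma$, $\sigma'$ and the zero transfer have ratings $g$, $g'$ and $0$. Fix a small $\zeta>0$.

Let $\sigma_1,\sigma_2$ be transfers in the same class, possibly equal or zero, with ratings $g_1,g_2$. To *merge* them, take three unused spare instances $x,y,z$ of the other class. Choose the differences of $\theta_x,\theta_y,\theta_z$ so that
$$\operatorname{ht}(x\to y)=\zeta-g_1,\qquad\operatorname{ht}(y\to z)=\zeta-g_2 .$$
Then $\kappa=(z\to x)$ has rating $g_1+g_2-2\zeta$, and
$$\sigma_1+\sigma_2-\kappa=[\sigma_1+(x\to y)]+[\sigma_2+(y\to z)]\in\mathcal C(w).$$
If $\sigma_1$ and $\sigma_2$ lie in different classes, first merge one of them with the zero transfer, which moves it to the other class.

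Start with $\kappa=0$ and read the binary digits of $a$ and $b$, from the most significant position down. At each position, merge $\kappa$ with itself. Then merge the result with $\sigma$ if the digit of $a$ is $1$, and with $\sigma'$ if the digit of $b$ is $1$. This takes $O(\ln G)$ merges in all.

At every stage there are integers $a'\le a$ and $b'\le b$ such that $a'\sigma+b'\sigma'-\kappa\in\mathcal C(w)$, and the rating of $\kappa$ tends to $a'g+b'g'$ as $\zeta\to0$. At the end $(a',b')=(a,b)$. So for small $\zeta$ the last $\kappa$ has a positive rating and lies in $\mathcal C(w)$. Hence $a\sigma+b\sigma'\in\mathcal C(w)$.

For small $\zeta$, all differences within a triple are at most $4G^2$. So each triple can be shifted into $[-4G^2,0]$. Unused spare instances get $\theta_x=0$. □

### 4.4 A curve of nearly constant entropy

Let $k<q$. Call the last $k$ instances of each class *spare* and the others *active*. Let $\mathcal A$ be the set of states supported on the active instances, and let $u\in\mathcal A$ be uniform on them. A state is *sorted* if its weights are non-increasing in each class. Put $\xi=m^{-2}/20$.

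**Lemma 7** *There is an absolute integer constant $c_0\ge1$ such that the following holds with $\Lambda=m^{c_0}$. Let $w^0,w^1\in\mathcal A$ be sorted, with $D(w^0)\ge D(w^1)$ and $\|w^1-u\|_1>2\xi$. Then there is a curve $v:[0,1]\to\mathcal A$ such that*

*(a) $v(0)$ lies on the segment $[u,w^0]$, and $\|v(1)-w^1\|_1\le8\xi$;*

*(b) all active weights of $v(\tau)$ are at least $1/\Lambda$, and $v$ is $\Lambda$-Lipschitz in the $\ell_1$ norm;*

*(c) $D(v(\tau))$ decreases at a constant rate of at least $1/\Lambda$.*

*Proof.* On $\mathcal A$, the function $E=D-D(u)$ is the relative entropy with respect to $u$. By Pinsker's inequality, $\rho=E(w^1)>\xi^2$.

Let $y(\tau)$ move linearly from $w^0$ to the state concentrated on the first instance of each class, arriving at $\tau=\frac12$, and then linearly to $w^1$. Its $\ell_1$ speed is at most $8$. Each $y(\tau)$ majorizes $w^0$ in both classes or majorizes $w^1$ in both classes. So $E(y(\tau))\ge\rho$.

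The function $\Gamma(\lambda,\tau)=E(u+\lambda(y(\tau)-u))$ is nonnegative, convex in $\lambda$, and zero only at $\lambda=0$. Hence there is a unique $\lambda(\tau)\in(0,1)$ with
$$\Gamma(\lambda(\tau),\tau)=\rho(1-\xi-\xi\tau).$$
Put $v(\tau)=u+\lambda(\tau)(y(\tau)-u)$. The rate in (c) is $\rho\xi\ge\xi^3$. Convexity gives $\Gamma(\lambda,1)\le\lambda\rho$, so $\lambda(1)\ge1-2\xi$, and (a) follows.

For (b), use $|a\ln a-b\ln b|\le\sqrt{|a-b|}$ on $[0,1]$. It gives
$$\xi^3\le E(y(\tau))-E(v(\tau))\le m\sqrt{1-\lambda(\tau)} .$$
So every active weight is at least $(1-\lambda(\tau))/m\ge\xi^6/m^3$. Along each half of the curve we therefore have
$$|\partial_\tau\Gamma|\le8\ln(m^3/\xi^6),\qquad\partial_\lambda\Gamma\ge\Gamma/\lambda\ge\xi^2/2 .$$
By the implicit function theorem, $|\lambda'|$ is bounded by a fixed power of $m$, and so is the speed of $v$. □

### 4.5 Proof of Theorem 2

With $\Lambda$ from Lemma 7, put
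$$G=\Lambda^3,\qquad J=40\Lambda^4,\qquad\chi=\Lambda^{-2},\qquad\beta=\frac1{40m\Lambda^3}.$$
These numbers do not depend on $k$. Choose an absolute constant $c_1\ge2$ so large that $k=\lceil c_1L\rceil$ satisfies
$$k\ge c_2\ln G,\qquad\exp(-2^k)\le\beta\exp(-4G^2mJ).\tag{4}$$
Take $C\ge2C_1$. We may assume $r\ge\delta$, since otherwise there is no $w^*$ to consider. Let $\bar w\in M$ be the state given by Lemma 5. As $M$ is invariant under permutations within each class, we may assume that $\bar w$ and $w^*$ are sorted.

*The endpoints.* Obtain $w^0$ from $\bar w$, and $w^1$ from $w^*$, by moving all spare weight to the first instance of its class. Then $w^0$ majorizes $\bar w$ and $w^1$ majorizes $w^*$ in each class. The spare weights of $w^*$ are at most $2/q$, so
$$D(w^1)\le D(w^*)+\sum_{x\text{ spare}}w_x^*\ln(e/w_x^*)\le r-\delta+O(kL/q).$$
On the other hand $D(w^0)\ge r-\delta_1$. Thus $D(w^0)\ge D(w^1)$ when $C$ is large.

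It suffices to find a point of $M$ within $m^{-2}$ of $w^1$. Indeed, the doubly stochastic maps that take $w^1$ to $w^*$ preserve $M$ and do not increase $\ell_1$ distances.

By (4), the total spare weight of $\bar w$ is at most $m\beta\le\xi/2$. If $\|w^1-u\|_1\le2\xi$, then averaging the active weights of $\bar w$ in each class gives a point of $M$ within $3\xi$ of $w^1$. Otherwise let $v$ be the curve of Lemma 7.

*Cutting the curve into pieces.* Put $v_i=v(i/J)$, and consider one increment $\Delta=v_{i+1}-v_i$. We have $\|\Delta\|_1\le\Lambda/J=m\beta$. By convexity of $D$, the height of $\Delta$ at $v_i$ satisfies
$$\operatorname{ht}(\Delta)\ge D(v_i)-D(v_{i+1})\ge\frac1{\Lambda J}\ge\chi\|\Delta\|_1 .$$
Write $\Delta=\sum_l\alpha_l\sigma_l$ with at most $m$ transfers between active instances, where $\alpha_l>0$ and $\sum_l\alpha_l=\|\Delta\|_1/2$. Define the integers
$$N_l=\lfloor\operatorname{ht}(\sigma_l)/\chi\rfloor-1,$$
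with heights taken at $v_i$. Then $|N_l|\le\Lambda^2\ln\Lambda+2\le G$, and
$$\sum_l\alpha_lN_l\ge\operatorname{ht}(\Delta)/\chi-\|\Delta\|_1\ge0 .$$

As long as some remaining transfer has $N_{l'}<0$, another has $N_l>0$. Split off the largest multiple of $|N_{l'}|\sigma_l+N_l\sigma_{l'}$ that keeps the coefficients nonnegative. This uses up one of the two transfers and leaves $\sum_l\alpha_lN_l$ unchanged. When no negative $N_{l'}$ remains, each remaining term forms a piece of its own.

In this way $\Delta$ becomes a sum of at most $m$ *pieces*. Each piece is a positive multiple of a vector $a\sigma_l+b\sigma_{l'}$, with integers $a,b\in[0,G]$, not both zero, such that $aN_l+bN_{l'}\ge0$. The pieces have total $\ell_1$ length at most $\|\Delta\|_1\le m\beta$.

Suppose the active weights of a state are within $2m\beta=1/(20\Lambda^3)$ of those of $v_i$. Then their logarithms differ from those of $v_i$ by at most $\chi/10$. At such a state,
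$$\operatorname{ht}(\sigma_l)\ge g_l:=\chi(N_l+\tfrac12).\tag{5}$$
Since $ag_l+bg_{l'}>0$, Lemma 6 applies to each piece. List the pieces of all $J$ increments in order as $t=1,\dots,R$, where $R\le mJ$. Let $\theta^t$ be the numbers that Lemma 6 gives for piece $t$.

*Following the pieces.* Write $v(0)=\lambda w^0+(1-\lambda)u$. In $\bar w$, replace each active weight by $\lambda$ times itself plus $1-\lambda$ times the average active weight of its class. The result lies in $M$. Then do the following for $t=1,\dots,R$.

1. Raise each spare weight to $\beta_te^{\theta_x^t}$, where $\beta_t=\beta e^{-4G^2(R-t)}$, by a transfer from the first instance of its class.
2. Add piece $t$.

Step 1 never has to lower a spare weight. For $t>1$ this is because $\beta_te^{-4G^2}=\beta_{t-1}$, and for $t=1$ it follows from (4).

All spare weights stay at most $\beta$. At every moment, the active part of the state equals the current point of the polygon traced from $v(0)$ by the pieces, minus a nonnegative vector. The total mass of that vector is the total spare weight, which is at most $m\beta$. So the active weights stay within $2m\beta$ of those of the current $v_i$, and in particular they exceed $\beta$.

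Consequently the transfers of step 1 have positive height throughout, and (5) holds throughout step 2. By Lemmas 4(b) and 6, both steps end in $M$. The final state is within $2m\beta\le\xi$ of $v(1)$, and hence within $9\xi\le m^{-2}$ of $w^1$. □

## 5 A lower bound

We now show that, for $p=n$, the quantity $\delta$ in Theorems 2 and 3 cannot be replaced by $o(1/n)$.

**Theorem 8** *There is a constant $c'>0$ with the following property. For every even $p=n\ge4$, there are an exact dual set $Q$ and two ranking functions $h_1,h_2$ such that, for every $r'\in[0,\infty]$,*
$$\max_{l=1,2}\ |\gamma_Q(\{h_l\})-\gamma_{r'}(\{h_l\})|\ge c'/n .$$

*Proof.* Let $r=D((\frac34,\frac14))$, and let $\operatorname{top}(d)$ be the total weight of the $n^2/2$ heaviest pairs of $d$. For a small absolute constant $c>0$, put
$$Q=\{d\in B_r:\ \operatorname{top}(d)\le\tfrac34-c/n\}.$$
This is a dual set.

*Exactness.* Suppose that $d\in Q$ has marginals $w$ and that $d'=w^+\otimes w^-\notin Q$. Since $d'\in B_r$, a set $U$ of $n^2/2$ heaviest pairs of $d'$ has $d'(U)>\frac34-c/n$. We show that $U$ is a union of rows or a union of columns. Then $d(U)=d'(U)$, which contradicts $d\in Q$.

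Let $g$ be the distribution equal to $3/(2n^2)$ on $U$ and to $1/(2n^2)$ elsewhere. The squared Hellinger distance is at most the relative entropy, so
$$\sum_{i,j}\Big(\sqrt{d'_{ij}}-\sqrt{g_{ij}}\Big)^2\le\sum_{i,j}d'_{ij}\ln\frac{d'_{ij}}{g_{ij}}=D(d')-r+\big(\tfrac34-d'(U)\big)\ln3\le\frac{2c}n .$$
Put $X_{ij}=(2n^2d'_{ij})^{1/2}$ and $V_{ij}=(2n^2g_{ij})^{1/2}\in\{1,\sqrt3\}$. The matrix $X$ has rank one, and
$$\sum_{i,j}(X_{ij}-V_{ij})^2\le4cn .$$
Hence there are a row $i_0$ and a column $j_0$ on which $|X_{ij}-V_{ij}|\le2\sqrt c$ everywhere. Define
$$W_{ij}=V_{ij_0}V_{i_0j}/V_{i_0j_0}\in\{1/\sqrt3,\,1,\,\sqrt3,\,3\}.$$
Since $X_{ij}=X_{ij_0}X_{i_0j}/X_{i_0j_0}$, we have $|X_{ij}-W_{ij}|<\frac15$ for all $i,j$ when $c$ is small.

The four possible values of $W$ are more than $\frac25$ apart. This has two consequences. First, $U$ is a set of $n^2/2$ largest entries of $W$. Second, $W$ differs from $V$ in at most $100cn$ entries, which is fewer than $n/4$ for small $c$.

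Suppose that neither row $i_0$ nor column $j_0$ of $V$ is constant. Then $W$ consists of four nonempty constant blocks, with values $a,\sqrt3a,\sqrt3a,3a$ for some $a$. One of $a$ and $3a$ is not a value of $V$. Its block has fewer than $n/4$ entries, so both of its sides are shorter than $n/4$. The opposite block then has more than $9n^2/16$ entries. But $V$ takes each value only $n^2/2$ times, so $W\ne V$ in more than $n^2/16\ge n/4$ entries. This is impossible.

So we may assume that row $i_0$ is constant, the other case being symmetric. Then $W_{ij}=V_{ij_0}$, and $U'=\{W=\sqrt3\}$ is a union of rows. The sizes of $U'$ and $U$ are multiples of $n$ that differ by less than $n$, so they are equal. Since $U$ is a set of largest entries of $W$, we get $U=U'$. By Proposition 1, $Q$ is exact.

*The two functions.* Split each class into two halves. Let $h_2$ be $+1$ on one half and $-1$ on the other half of each class. Let $h_1$ agree with $h_2$ on $S^+$ and vanish on $S^-$. Let $t(\rho)$ be the largest $t\le1$ with $D((t,1-t))\le\rho$. This function is concave and non-decreasing, and it has a finite positive derivative on $(0,\ln2)$. By (2),
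$$\gamma_{r'}(\{h_1\})=\tfrac12-t(r'),\qquad\gamma_{r'}(\{h_2\})=1-2t(r'/2).$$

The definition of $Q$ gives $\gamma_Q(\{h_1\})\ge\gamma_r(\{h_1\})+c/n$. The product distribution that attains $\gamma_r(\{h_2\})$ has $\operatorname{top}$ equal to $t(r/2)<\frac34$. It lies in $Q$ for small $c$, so $\gamma_Q(\{h_2\})=\gamma_r(\{h_2\})$.

If the error for $h_1$ is at most $c/(2n)$, then $t(r')\le t(r)-c/(2n)$, and so $r'\le r-\Omega(1/n)$. The error for $h_2$ is then $\Omega(1/n)$. □

## 6 Consequences for all sample sizes

Call a sequence of dual sets $Q_s\subseteq\mathcal P_s$ *consistent* if the soft margin of a vector does not change when each entry is repeated the same number of times. The 1-norm soft margin with $\nu=\varepsilon s$ is consistent. So is the entropic soft margin of a fixed radius, because averaging over the copies of each entry does not increase $D$.

**Corollary 9** *Let $(Q_s)$ be consistent. Then $Q_{pn}$ is exact for all $p$ and $n$ if and only if there is an $r\in[0,\infty]$ such that $Q_s=B_r$ for all $s$.*

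*Proof.* We have seen that $B_r$ is exact. For the converse, apply Theorem 3 with $p=n=l!$, and pass to a subsequence on which the radii converge to some $r\in[0,\infty]$.

Fix $z\in[-1,1]^s$. For $l\ge s$, let $h$ repeat the entries of $z$ equally often on $S^+$ and vanish on $S^-$. By consistency, (3) for $\mathcal H=\{h\}$ bounds $\mu_{Q_s}(z)$ between two entropic soft margins of $z$, up to $2m^{-2}$. Both radii tend to $r$.

The entropic soft margin of $z$ is continuous in the radius, by the mixing argument in the proof of Theorem 3, and it is constant for radii at least $\ln s$. Hence $\mu_{Q_s}(z)=\mu_{B_r}(z)$. A closed convex set is determined by its support function, so $Q_s=B_r$. □

Theorem 2 does not assume convexity. So it also applies to an arbitrary measure of distance from the uniform distribution.

**Theorem 10** *Let $F$ be a real function on $\bigcup_s\mathcal P_s$ such that*

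*(i) $F(Td)\le F(d)$ for every doubly stochastic $T$;*

*(ii) $F(d\otimes u_t)=F(d)$ for every $t$;*

*(iii) replacing a distribution on pairs by the product of its marginals does not increase $F$.*

*Then $F(d')\le F(d)$ whenever $D(d')<D(d)$ and $d'$ has no zero entry. If, in addition, $F$ is lower semicontinuous on each simplex, then $F$ is a non-decreasing function of $D$.*

*Proof.* By (i) and (ii), we may assume that $d,d'\in\mathcal P_s$ and that $d'$ is non-increasing. Choose $\lambda>0$ so small that $d''=(1-\lambda)d'+\lambda e_1$ satisfies $D(d'')<D(d)$. As $d'$ has no zero entry, each proper partial sum of $d''$ is strictly larger than that of $d'$. So every distribution close enough to $d''$ majorizes $d'$.

Let $p=n$ be a large multiple of $s$, and let $M$ be the closure of
$$\{w:\ F(w^+\otimes w^-)\le F(d)\}.$$
The maps that define stability are continuous, so $M$ is stable by (i) and (iii). By (ii), it contains $(d\otimes u_{n/s},u_n)$.

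For large $n$ we have $\delta\le D(d)-D(d'')$. Theorem 2 then gives a state $w$ within $2m^{-2}$ of $(d''\otimes u_{n/s},u_n)$ with $F(w^+\otimes w^-)\le F(d)$. Average $w^+$ within each of its $s$ blocks, and average $w^-$ completely. By (i) and (ii), this yields $\tilde d\in\mathcal P_s$ within $2m^{-2}$ of $d''$ with $F(\tilde d)\le F(d)$. For large $n$, $\tilde d$ majorizes $d'$. Hence $F(d')\le F(\tilde d)\le F(d)$.

For the last claim, it suffices to show $F(d')\le F(d)$ whenever $D(d')\le D(d)$. If $d'$ is uniform, this follows from (i) and (ii). Otherwise apply the first part to $(1-\lambda)d'+\lambda u_s$ and let $\lambda\to0$. □

The condition on zero entries cannot be dropped from the first claim, since $F(d)=\ln(s/|\operatorname{supp}d|)$ satisfies (i)–(iii). Compared with [1, 9], Theorem 10 assumes monotonicity under mixing, and it requires additivity only when one factor is uniform. Adding full additivity serves only to make the dependence on $D$ linear.

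## 7 Conclusion and Future Work

We have shown that the product reduction is exact only for soft margins that are nearly entropic. For a balanced sample, the largest possible uncertainty in the radius lies between $\Omega(1/n)$ and $O(\ln^2n/n)$. Among soft margins defined consistently for all sample sizes, the exact ones form a single family, which runs from the average margin at $r=0$ to the hard margin at $r=\infty$.

We have not closed the logarithmic gap between the two bounds. Our upper bound also gives little information when one class has fewer than about $\ln^2(p+n)$ instances, and it would be interesting to know whether other exact soft margins exist for such unbalanced samples. A further question is whether a soft margin whose reduction is only approximately exact must also be close to an entropic one.
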